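\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp rates for the numerical approximation of the spectrum of preconditioned operators with continuous tensor coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let
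$\cA,\cB:H_0^1(\Omega)\to H^{-1}(\Omega)$ represent $-\nabla\cdot(K\nabla u)$ and
$-\nabla\cdot(G\nabla u)$, where the tensors $K$ and $G$ are symmetric and continuous on
$\overline\Omega$ and $G$ is positive definite. Gergelits, Nielsen and Strako\v{s} showed, for
coercive operators, that the eigenvalues of the Galerkin matrices approximate the whole spectrum of
$\cB^{-1}\cA$. They obtained a linear rate for smooth scalar coefficients and nodal finite elements.

We determine the worst-case rate for tensors. If $K$ and $G$ are H\"older continuous with exponent
$\alpha\in(0,1]$ and the Galerkin space has approximation order $h^p$ in the energy norm, with an
integer $p\ge1$, then the Hausdorff distance between the spectrum and the set of matrix eigenvalues is
$O(h^\gamma)$, where $\gamma=2p\alpha/(2p+(p+1)\alpha)$. For all $d$, $p$ and $\alpha$ there is an example
with Lagrange elements on uniform meshes in which this order is exact. For linear elements and a
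tensor with affine entries, the error can be of order $h^{1/2}$. Among all $n$-dimensional Galerkin
spaces, the smallest worst-case error over a H\"older class of coefficients is of order
$n^{-2\alpha/(2d+(d-1)\alpha)}$. The results are proved for an arbitrary concave modulus of continuity,
and they include a lower bound on the number of eigenvalues near each spectral point.
\end{abstract}

\section{Introduction.}\label{sec:intro}

We continue the study of operator preconditioning carried out in~\cite{Nie09,Ger19,Ger20,GNS}.
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded, connected Lipschitz domain. Let $K(x)$ and $G(x)$ be real
symmetric $d\times d$ tensors that are continuous on $\overline\Omega$. We assume that $G$ is positive
definite there, while $K$ may be indefinite. Define $\cA,\cB:H_0^1(\Omega)\to H^{-1}(\Omega)$ by
\begin{equation}\label{eq:AB}
\langle\cA u,v\rangle=\int_\Omega K\nabla u\cdot\nabla v,\qquad
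\langle\cB u,v\rangle=\int_\Omega G\nabla u\cdot\nabla v .
\end{equation}
The preconditioned operator $\cZ=\cB^{-1}\cA$ is bounded and self-adjoint in the inner product
$(u,v)_\cB=\langle\cB u,v\rangle$. Let $\kappa_-(x)$ and $\kappa_+(x)$ be the smallest and the largest
eigenvalue of $G(x)^{-1}K(x)$, and put
\[
\lambda_-=\min_{\overline\Omega}\kappa_-,\qquad \lambda_+=\max_{\overline\Omega}\kappa_+ .
\]

A subspace $V_n\subset H_0^1(\Omega)$ with basis $\phi_1,\dots,\phi_n$, $n\ge1$, gives the Galerkin
matrices $[\mathbf A_n]_{ij}=\langle\cA\phi_j,\phi_i\rangle$ and
$[\mathbf B_n]_{ij}=\langle\cB\phi_j,\phi_i\rangle$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
$\mathbf B_n^{-1}\mathbf A_n$. We are interested in
\begin{equation}\label{eq:err}
\err(V_n)=\max_{\lambda\in\spec(\cZ)}\ \min_{1\le j\le n}|\lambda-\lambda_j| .
\end{equation}
The spectrum $\spec(\cZ)$ is the interval $[\lambda_-,\lambda_+]$, which contains every $\lambda_j$
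(see Theorem~\ref{th:main}). Hence \eqref{eq:err} is the Hausdorff distance between the two spectra.

Gergelits, Nielsen and Strako\v{s}~\cite{GNS} proved that each spectral point is approximated by matrix
eigenvalues when the spaces $V_n$ become dense. Their general theorem has no rate. For scalar
coefficients they found a linear rate, and they asked whether their scalar results extend to tensors.
We show that the linear rate does not extend, and we find the rates that replace it.

Our only assumption on the discretization is that, for an integer $p\ge1$ and a number $0<h\le1$,
\begin{equation}\label{eq:jackson}
\inf_{v\in V_n}\|\nabla(u-v)\|\le h^p\,\|D^{p+1}u\|\qquad\mbox{for all }u\in C_c^\infty(\Omega).
\end{equation}
Here $\|\cdot\|$ is the $L^2$ norm and $D^{p+1}u$ collects the derivatives of order $p+1$. Lagrange elements
of degree $p$ on shape regular simplicial meshes of a polytope satisfy \eqref{eq:jackson}, with $h$ a
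constant multiple of the mesh size~\cite{SZ90}. A locally supported basis is not required.
For coefficients that are H\"older continuous with exponent $\alpha\in(0,1]$ we prove that
\begin{equation}\label{eq:gamma}
\err(V_n)\le Ch^{\gamma},\qquad \frac1\gamma=\frac1\alpha+\frac{p+1}{2p},
\end{equation}
and that this order is attained by Lagrange elements on uniform meshes. For instance, take linear elements
on the unit square, with the mesh diagonals parallel to $(1,1)$, and
\begin{equation}\label{eq:example}
K(x)=\begin{pmatrix}3/2+x_1&-1/2\\-1/2&3/2+x_1\end{pmatrix},\qquad G=I .
\end{equation}
Then $\err(V_n)$ is of exact order $h^{1/2}$. We also prove that the best worst-case error of an
$n$-dimensional space over a H\"older class is of order $n^{-2\alpha/(2d+(d-1)\alpha)}$. For Lipschitz
coefficients in the plane this is $n^{-2/5}$, whereas a linear rate would correspond to $n^{-1/2}$.

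Section~\ref{sec:known} recalls the earlier results. Section~\ref{sec:tensor} states and proves the new ones
for an arbitrary concave modulus of continuity. The upper bound uses a Hilbert space estimate, proved in
section~\ref{sec:abstract}, and a construction of approximate solutions, given in the Appendix.

\section{Scalar coefficients and the linear rate.}\label{sec:known}

The following two results are our point of departure. They are numbered as in the arXiv version
of~\cite{GNS}.

\begin{theorem}[cf.~\cite{GNS}, Corollary~4.3]\label{th:old1}
Let $V$ be an infinite dimensional Hilbert space with dual $V^\#$, and let $\cA,\cB:V\to V^\#$ be bounded,
coercive and self-adjoint. Suppose that $\inf_{v\in V_n}\|w-v\|_V\to0$ for every $w\in V$. Then every
neighbourhood of a point of $\spec(\cB^{-1}\cA)$ contains an eigenvalue of $\mathbf B_n^{-1}\mathbf A_n$
for some $n$.
\end{theorem}

\begin{theorem}[cf.~\cite{GNS}, Theorems~3.1 and~3.2]\label{th:old2}
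Let $d=2$, $K=kI$ and $G=gI$, with $k$ and $g$ continuous and positive on $\overline\Omega$. Then
$\spec(\cZ)$ is the range of $k/g$. For a Lagrange nodal basis with supports $\mathcal T_j$, there is a
permutation $\pi$ such that
\[
\inf_{\mathcal T_j}k/g\le\lambda_{\pi(j)}\le\sup_{\mathcal T_j}k/g,\qquad j=1,\dots,n .
\]
\end{theorem}

For Lipschitz $k/g$ the intervals in Theorem~\ref{th:old2} have length $O(h)$, which gives the linear
rate. In that scalar and nodal setting, Theorem~\ref{th:old2} remains stronger than \eqref{eq:gamma}.

For tensors, the formula $\spec(\cZ)=[\lambda_-,\lambda_+]$ with $G=I$ is due to~\cite{Ger20,NS24} in the plane;
see~\cite{Pul23} for three dimensions. A step in its proof was recently repaired in~\cite{BNS26}, by means of
oscillating approximate eigenfunctions for locally constant tensors. We recover the formula as a
by-product and do not rely on these papers. Ladeck\'y, Pultarov\'a and Zeman~\cite{LPZ} bound each $\lambda_j$
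from both sides for general tensor data. As they observe, the bounds need not tighten under mesh
refinement, because $\kappa_+-\kappa_-$ need not vanish. The distribution of the eigenvalues and its dependence
on the basis are listed as open questions in~\cite{Pul23}. We know of no earlier rate for \eqref{eq:err} with
general tensors.

A rough calculation, not used in the proofs, shows where the difficulty lies. Freeze Lipschitz coefficients
on a ball of radius $\delta$ and take a wave packet of frequency $\xi$ in it. Freezing, cutting off and
discretizing produce residuals of size $\delta$, $(\delta\xi)^{-1}$ and $(h\xi)^p$. Balancing them gives only
$h^{p/(2p+1)}$, that is, $h^{1/3}$ for linear elements. Two improvements lead to the sharp exponent.
Inside the spectrum, we let the wave travel through the variable medium over many wavelengths. Near an
endpoint, the semidefiniteness of $\cZ-\lambda_\pm$ reduces the effect of the discretization error.

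\section{Generalization to continuous tensors $K(x)$ and $G(x)$.}\label{sec:tensor}

We state all results first and prove them afterwards. Throughout, $|\cdot|$ is the Euclidean or the spectral
norm. A \emph{modulus} is a continuous, strictly increasing, concave function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A modulus is subadditive, and
\begin{equation}\label{eq:omega}
\omega(\mu r)\le(1+\mu)\,\omega(r)\quad(\mu,r\ge0),\qquad \omega^{-1}(\eps)\le\eps\quad(0\le\eps\le1).
\end{equation}
For $\Gamma\ge1$, let $\cC(\omega,\Gamma)$ be the class of pairs $(K,G)$ such that, on $\overline\Omega$,
\[
|K|\le\Gamma,\qquad \Gamma^{-1}I\le G\le\Gamma I,
\]
\[
|K(x)-K(x')|+|G(x)-G(x')|\le\Gamma\,\omega(|x-x'|).
\]
Every pair considered in section~\ref{sec:intro} lies in such a class, and $|\lambda_\pm|\le\Gamma^2$.
The H\"older classes correspond to $\omega(r)=r^\alpha$. Unless stated otherwise, $C$ and $c$ are positive
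constants that depend only on $\Omega$, $p$ and $\Gamma$.

\begin{theorem}[Eigenvalues near a given spectral point]\label{th:main}
Let $(K,G)\in\cC(\omega,\Gamma)$. Then $\spec(\cZ)=[\lambda_-,\lambda_+]$, and this interval contains all
Galerkin eigenvalues. Moreover, there are $C>0$ and $\eps_0\in(0,1]$, depending only on $\Omega$, $p$ and
$\Gamma$, with the following property. Let $V_n$ satisfy \eqref{eq:jackson}, let $\lambda\in\spec(\cZ)$ and
$0<\eps\le\eps_0$, and put
\[
\tau=\eps+\min\{\lambda-\lambda_-,\ \lambda_+-\lambda\}.
\]
If $m$ is a positive integer with
\begin{equation}\label{eq:resolution}
mh\le\omega^{-1}(\eps)\,\eps^{1/p}\,\tau^{(p-1)/(2p)},
\end{equation}
then $\mathbf B_n^{-1}\mathbf A_n$ has at least $m^d$ eigenvalues, counted with multiplicity, in
$[\lambda-C\eps,\lambda+C\eps]$.
\end{theorem}

For $0<h\le1$, let $\eps_p(h)\in(0,1]$ be the unique solution $\eps$ of
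\begin{equation}\label{eq:epsp}
\omega^{-1}(\eps)\,\eps^{(p+1)/(2p)}=h .
\end{equation}
If $\omega(r)=r^\alpha$, then $\eps_p(h)=h^\gamma$ with $\gamma$ from \eqref{eq:gamma}.

\begin{corollary}[Rate of approximation of the whole spectrum]\label{cor:rate}
If $(K,G)\in\cC(\omega,\Gamma)$ and $V_n$ satisfies \eqref{eq:jackson}, then
\[
\err(V_n)\le C\,\eps_p(h).
\]
For $\omega(r)=r^\alpha$, $0<\alpha\le1$, the following also holds.
\begin{enumerate}
\item[(a)] If $h^\gamma\le\eps\le\eps_0$, every spectral point has at least
$\lfloor\eps^{1/\gamma}/h\rfloor^d$ eigenvalues within distance $C\eps$.
\item[(b)] A spectral point at distance at least $t_*>0$ from both endpoints lies within
$C_*h^{\alpha p/(\alpha+p)}$ of an eigenvalue, where $C_*$ depends also on $t_*$.
\end{enumerate}
\end{corollary}

Since $\tau\ge\eps$, the first claim and (a) follow from Theorem~\ref{th:main}. For (b), use $\tau\ge t_*$ and
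$m=1$. If the value of $\eps$ needed for the first claim or for (b) exceeds $\eps_0$, the claim is trivial,
because $\lambda_+-\lambda_-\le2\Gamma^2$. When $n\le Ch^{-d}$, as for quasi-uniform meshes,
Theorem~\ref{th:main} also shows that every nondegenerate subinterval of the spectrum contains a
fraction of the eigenvalues that stays bounded away from zero as $h\to0$.

The bound $C\eps_p(h)$ cannot be improved for any $d$, $p$ or $\omega$.

\begin{theorem}[Sharpness for Lagrange elements]\label{th:sharp}
Let $\Omega=(0,1)^d$, $d\ge2$, and let $1/\hat h\ge2$ be an integer. Consider the uniform simplicial mesh cut out
by the hyperplanes $x_i\in\hat h\mathbb Z$ and $x_i-x_j\in\hat h\mathbb Z$, $i\ne j$. Let
$V_n\subset H_0^1(\Omega)$ be the space of continuous piecewise polynomials of degree at most $p$. For a modulus
$\omega$, put
\[
K(x)=(2+\omega(x_1))\,I-bb^T,\qquad b=d^{-1/2}(1,\dots,1)^T,\qquad G=I .
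\]
Then $\spec(\cZ)=[1,3]$ and, with constants depending only on $d$ and $p$,
\[
c\,\eps_p(\hat h)\le\lambda_1-1\le\err(V_n)\le C\,\eps_p(\hat h).
\]
\end{theorem}

For $\omega(r)=r$ the tensor is affine and the error is of exact order $\hat h^{2p/(3p+1)}$. Smoothness beyond
Lipschitz continuity therefore does not improve the worst-case exponent. Example \eqref{eq:example} is the
case $d=2$, $p=1$.

The last theorem concerns all Galerkin spaces, whether or not they satisfy \eqref{eq:jackson}. Put
\[
N(\eps)=\eps^{-(d-1)/2}\,\bigl(\omega^{-1}(\eps)\bigr)^{-d},\qquad 0<\eps\le1 .
\]

\begin{theorem}[Optimal dimension of a Galerkin space]\label{th:minimax}
Let $0<\eps\le1$. The following statements hold with constants depending only on $\Omega$ and $\Gamma$.
\begin{enumerate}
\item[(a)] If a subspace $V_n\subset H_0^1(\Omega)$ satisfies $\err(V_n)\le\eps/48$ for all
$(K,G)\in\cC(\omega,\Gamma)$, then $n\ge cN(\eps)$. It suffices to assume this for $G=I$ and positive
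definite $K$.
\item[(b)] There is a subspace of $H_0^1(\Omega)$ of dimension at most $CN(\eps)$ such that every finite
dimensional $V_n\subset H_0^1(\Omega)$ containing it satisfies $\err(V_n)\le C\eps$ for all
$(K,G)\in\cC(\omega,\Gamma)$.
\end{enumerate}
In particular, for $\omega(r)=r^\alpha$, $0<\alpha\le1$,
\[
c\,n^{-\frac{2\alpha}{2d+(d-1)\alpha}}\le\inf_{\dim V_n=n}\ \sup_{(K,G)\in\cC(\omega,\Gamma)}\err(V_n)
\le C\,n^{-\frac{2\alpha}{2d+(d-1)\alpha}} .
\]
\end{theorem}

The factor $(\omega^{-1}(\eps))^{-d}$ counts the positions that must be resolved, as in the scalar case. The
factor $\eps^{-(d-1)/2}$ counts directions, and it is the cost of anisotropy.

\subsection*{Proof of Theorem~\ref{th:main}.}

We need approximate solutions of an indefinite equation whose coefficients vary slowly but may be rough on
the scale of one wavelength. The following lemma is proved in the Appendix.

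\begin{lemma}\label{lem:wave}
Let $L\ge1$, $R\ge1$ and $U=\{y\in\R^d;\ |y|<R\}$. Let $P$ be a continuous real symmetric matrix function on
$\overline U$ with
\[
|P(y)|\le L,\qquad |P(y)-P(y')|\le\frac LR\,(1+|y-y'|).
\]
If $R\ge L$, assume in addition that $P_{11}\le-1/L$ and $P_{dd}\ge1/L$ on $\overline U$. Then there is a
real function $\phi\in C_c^\infty(U)$ such that $\|\partial_1\phi\|=1$, $\|\phi\|_{H^{p+1}}\le C$ and
\[
\Bigl|\int_UP\nabla\phi\cdot\nabla v\Bigr|\le\frac CR\,\|\nabla v\|_{L^2(U)}\qquad\mbox{for all }v\in H^1(U).
\]
The constant $C$ depends only on $d$, $p$ and $L$.
\end{lemma}

Since $\lambda_-G\le K\le\lambda_+G$, the spectrum and all Galerkin eigenvalues lie in $[\lambda_-,\lambda_+]$.
Fix $\lambda$ in this interval, $0<\eps\le1$ and an integer $m\ge1$. Put $M=K-\lambda G$, so that
\begin{equation}\label{eq:Mmod}
|M(x)-M(x')|\le\Gamma^3\omega(|x-x'|).
\end{equation}

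\begin{enumerate}
\item \emph{Choice of a base point.} The function $\kappa_-+\kappa_+-2\lambda$ is continuous on the connected
set $\overline\Omega$. After replacing $(K,\lambda)$ by $(-K,-\lambda)$ if necessary, we are in one of two cases.
\begin{itemize}
\item Case I: the function has a zero. Let $x_0$ be such a zero.
\item Case II: the function is positive on $\overline\Omega$. Choose $x_0$ with $\kappa_-(x_0)=\lambda_-$.
\end{itemize}
Diagonalize simultaneously:
\[
G(x_0)=QQ^T,\qquad M(x_0)=Q\diag(\mu_1,\dots,\mu_d)\,Q^T,\qquad\mu_1\le\dots\le\mu_d .
\]
Then $\mu_1=\kappa_-(x_0)-\lambda$ and $\mu_d=\kappa_+(x_0)-\lambda$. In both cases $\mu_1\le0$ and
$|\mu_j|\le\mu_d$ for all $j$. Define
\[
t=|\mu_1|+\eps,\qquad s=\lambda-\lambda_-+\eps,\qquad\nu_j=|\mu_j|+t .
\]
We have $\eps\le t\le s\le3\Gamma^2$, $\tau\le s$, $t\le\nu_j\le\nu_d\le C$ and $\nu_1\le2t$. In Case~I we also have
$\nu_d\le2t$, and in Case~II we have $t=s$. Hence, in both cases,
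\begin{equation}\label{eq:cases}
\tau^{(p-1)/2}\,(\nu_d/t)^{p/2}\le Cs^{-1/2}.
\end{equation}

\item \emph{Rescaling.} As $\Omega$ is Lipschitz, there are $\rho_0,c_0\in(0,1]$ such that
$\Omega\cap B(x_0,\rho)$ contains a closed cube of side $c_0\rho$ whenever $x_0\in\overline\Omega$ and
$0<\rho\le\rho_0$. Put
\[
r=\omega^{-1}(\eps),\qquad R=\frac t\eps,\qquad
c_1=\min\Bigl\{\frac1{24\Gamma^4},\frac{\rho_0}{3\Gamma^2}\Bigr\},\qquad\rho=c_1rR .
\]
By \eqref{eq:omega}, $\rho\le c_1t\le\rho_0$. On $\Omega_0=\Omega\cap B(x_0,\rho)$, relations \eqref{eq:omega} and
\eqref{eq:Mmod} give
\begin{equation}\label{eq:osc}
|M(x)-M(x_0)|\le\Gamma^3(1+c_1R)\,\eps=\Gamma^3t\,(R^{-1}+c_1).
\end{equation}
Divide a closed cube of side $c_0\rho$ in $\Omega_0$ into $m^d$ congruent cubes with centres $x^{(i)}$. Define
\[
S=Q\diag(\nu_1^{1/2},\dots,\nu_d^{1/2}),\qquad\xi=\frac{2m(\Gamma\nu_d)^{1/2}}{c_0c_1r},\qquad T=\xi^{-1}S .
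\]
Then $|S|^2\le\Gamma\nu_d$ and $|S^{-1}|^2\le\Gamma/t$. Thus $|T|\le r$ and $|T|R\le c_0\rho/(2m)$. With $U$ as in
Lemma~\ref{lem:wave}, the ellipsoids $E_i=x^{(i)}+TU$ are disjoint and have closures in $\Omega_0$. Let
\[
P_i(y)=S^{-1}M(x^{(i)}+Ty)\,S^{-T},\qquad y\in\overline U .
\]
From \eqref{eq:omega}, \eqref{eq:Mmod} and \eqref{eq:osc},
\begin{align*}
|P_i(y)-P_i(y')|&\le\Gamma^4R^{-1}(1+|y-y'|),\\
|P_i(y)-\diag(\mu_j/\nu_j)|&\le\Gamma^4(R^{-1}+c_1).
\end{align*}
Take $L=24\Gamma^4$. Then $|P_i|\le L$. If $R\ge L$, the last right-hand side is at most $1/12$. In that case
also $|\mu_1|\ge t/2$, so $\mu_1/\nu_1\le-1/3$ and $\mu_d/\nu_d\ge1/3$. Hence each $P_i$ satisfies the
assumptions of Lemma~\ref{lem:wave}.

\item \emph{Approximate eigenfunctions.} Let $\phi^{(i)}$ be the function that the lemma provides for $P_i$. Put
$u_i(x)=\phi^{(i)}(T^{-1}(x-x^{(i)}))$ and $J=|\det T|$. The first component of $Q^T\nabla u_i$ is
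$\xi\nu_1^{-1/2}\partial_1\phi^{(i)}$, and $|T^{-1}|\le C\xi t^{-1/2}$. Therefore
\[
\|u_i\|_\cB\ge cJ^{1/2}\xi t^{-1/2},\qquad\|D^{p+1}u_i\|\le CJ^{1/2}(\xi t^{-1/2})^{p+1}.
\]
For $v\in H_0^1(\Omega)$ put $\tilde v(y)=v(x^{(i)}+Ty)$, so that $\nabla\tilde v=\xi^{-1}S^T\nabla v$. Then
\begin{align*}
\Bigl|\int_\Omega M\nabla u_i\cdot\nabla v\Bigr|
&=J\xi^2\Bigl|\int_UP_i\nabla\phi^{(i)}\cdot\nabla\tilde v\Bigr|
\le\frac CR\,J^{1/2}\xi\,\|S^T\nabla v\|_{L^2(E_i)}\\
&\le C\eps t^{-1/2}\,\|u_i\|_\cB\,\|S^T\nabla v\|_{L^2(E_i)} .
\end{align*}
Let $W$ be the span of the $u_i$. The ellipsoids are disjoint, so $\dim W=m^d$ and, by the Cauchy--Schwarz
inequality, all $u\in W$ satisfy
\begin{align}
\|D^{p+1}u\|&\le C(\xi t^{-1/2})^p\,\|u\|_\cB,\label{eq:smooth}\\
|((\cZ-\lambda)u,v)_\cB|&\le C\eps t^{-1/2}\,\|u\|_\cB\,\|S^T\nabla v\|_{L^2(\Omega_0)}.\label{eq:res0}
\end{align}

\item \emph{A global bound for the residual.} Introduce the norm
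\[
\tn v_s^2=\|v\|_\cB^2+s^{-1}((\cZ-\lambda_-)v,v)_\cB .
\]
We claim that $\|S^T\nabla v\|_{L^2(\Omega_0)}^2\le Ct\,\tn v_s^2$. In Case~I this follows from
$|S|^2\le2\Gamma t$. In Case~II we use $\nu_j\le\mu_j+3t$, \eqref{eq:osc} and $\lambda\ge\lambda_-$ to obtain
\[
SS^T\le M(x_0)+3tG(x_0)\le K(x)-\lambda_-G(x)+CtG(x),\qquad x\in\Omega_0 .
\]
The right-hand side is positive semidefinite on all of $\Omega$, and $t=s$, so integration proves the claim.
Now \eqref{eq:res0} gives
\begin{equation}\label{eq:res}
|((\cZ-\lambda)u,v)_\cB|\le C\eps\,\|u\|_\cB\,\tn v_s,\qquad u\in W,\quad v\in H_0^1(\Omega).
\end{equation}
Since $\tn v_s\le C\eps^{-1/2}\|v\|_\cB$, we get $\|(\cZ-\lambda)u\|_\cB\le C\eps^{1/2}\|u\|_\cB$ on $W$. Letting
$\eps\to0$ shows that $\lambda\in\spec(\cZ)$, which proves the first assertion of the theorem.

\item \emph{Discretization.} Assume now \eqref{eq:jackson} and \eqref{eq:resolution}, and let $\Pi$ be the
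$\cB$-orthogonal projection onto $V_n$. By \eqref{eq:smooth} and the definition of $\xi$, we have
$\|u-\Pi u\|_\cB\le\theta\|u\|_\cB$ on $W$, where
\[
\theta=C\Bigl(\frac{mh}r\Bigr)^p\Bigl(\frac{\nu_d}t\Bigr)^{p/2}
\le C\eps\,\tau^{(p-1)/2}\Bigl(\frac{\nu_d}t\Bigr)^{p/2}\le C\eps s^{-1/2}.
\]
The last step is \eqref{eq:cases}. Since $s\ge\eps$, we have $\theta\le1/2$ for $\eps\le\eps_0$, if $\eps_0$ is
small enough. Apply Theorem~\ref{th:abstract} below, with $\varrho=C\eps$ from \eqref{eq:res}. The number
$\sigma$ defined there satisfies $\sigma\le C\eps$ and $\sigma/s\le C$. Hence at least $m^d$ eigenvalues lie
within distance $C\eps$ of $\lambda$.\hfill$\Box$
\end{enumerate}

\subsection*{Proof of Theorem~\ref{th:sharp}.}

The pair $(K,I)$ lies in $\cC(\omega,3)$, with $\kappa_-=1+\omega(x_1)$ and $\kappa_+=2+\omega(x_1)$. Hence
$\spec(\cZ)=[1,3]$. Convexity of $\omega^{-1}$ gives $\eps_p(\mu h)\ge\mu\eps_p(h)$ for $0<\mu\le1$. The upper
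bound therefore follows from Corollary~\ref{cor:rate} with $h=C\hat h$; it is trivial if $C\hat h>1$.

The lower bound comes from the locking of finite elements on meshes that are not aligned with the anisotropy,
a phenomenon analysed for source problems by Babu\v{s}ka and Suri~\cite{BS92}. Extend $u\in V_n$ by zero. It is
then a finite element function on the corresponding mesh of $\R^d$. With $\nabla_\perp=(I-bb^T)\nabla$,
\begin{equation}\label{eq:form}
\langle(\cA-\cB)u,u\rangle=\int_\Omega\omega(x_1)|\nabla u|^2+\|\nabla_\perp u\|^2 .
\end{equation}
Fix a function $\varphi\in C_c^\infty(B(0,1))$ with integral one whose moments of orders $1,\dots,p$ vanish. Let
$\tilde u$ be the convolution of $u$ with $\hat h^{-d}\varphi(\cdot/\hat h)$. We first show that
\begin{equation}\label{eq:locking}
\|\nabla(u-\tilde u)\|_{L^2(\R^d)}+\hat h^p\|D^{p+1}\tilde u\|_{L^2(\R^d)}\le C\|\nabla_\perp u\| .
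\end{equation}

By scaling, take $\hat h=1$. On the finite dimensional space of continuous piecewise polynomials of degree at
most $p$ on $(-1,2)^d$, consider the seminorms
\[
\|\nabla(u-\tilde u)\|_{L^2((0,1)^d)}+\|D^{p+1}\tilde u\|_{L^2((0,1)^d)}
\qquad\mbox{and}\qquad\|\nabla_\perp u\|_{L^2((-1,2)^d)} .
\]
Suppose that the second one vanishes. Then on each simplex $u$ is a univariate polynomial of $b\cdot x$.
The facets have normals $e_i$ or $e_i-e_j$, where $e_1,\dots,e_d$ are the coordinate vectors, and none of these
is parallel to $b$. So $b\cdot x$ is not constant on any facet, and the univariate polynomials of adjacent
simplices coincide. Thus $u$ is a single polynomial of degree at most $p$, and the first seminorm vanishes
too. By finite dimensionality, the first seminorm is bounded by a multiple of the second. Squaring and
summing over all integer translates proves \eqref{eq:locking}.

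Now let $\eps=\eps_p(\hat h)$, $\delta=\omega^{-1}(\eps)$ and $H=\{x\in\R^d;\ x_1<\delta\}$. By \eqref{eq:epsp},
$\delta/\hat h=\eps^{-(p+1)/(2p)}\ge1$. The function $u$ vanishes for $x_1\le0$, and $e_1-e_2$ is orthogonal
to $b$. Integrating along this direction gives
\[
\|\tilde u\|_{L^2(H)}\le C\|u\|_{L^2(\{x_1<2\delta\})}\le C\delta\,\|\nabla_\perp u\| .
\]
On a half-space we have the interpolation inequality
\[
\|\nabla f\|_{L^2(H)}\le C\,\|f\|_{L^2(H)}^{p/(p+1)}\,\|D^{p+1}f\|_{L^2(H)}^{1/(p+1)},\qquad f\in H^{p+1}(H).
\]
It follows by dilation from $\|\nabla f\|\le C(\|f\|+\|D^{p+1}f\|)$, see~\cite[Theorem~5.2]{AF03}, and its
constant does not depend on $\delta$. Applying it to $\tilde u$ and using \eqref{eq:locking}, we find
\[
\|\nabla u\|_{L^2(H)}\le C\bigl(1+(\delta/\hat h)^{p/(p+1)}\bigr)\|\nabla_\perp u\|\le C\eps^{-1/2}\|\nabla_\perp u\| .
\]
On $\Omega\setminus H$ we have $\omega(x_1)\ge\eps$. Together with \eqref{eq:form}, this gives
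$\eps\|\nabla u\|^2\le C\langle(\cA-\cB)u,u\rangle$ for all $u\in V_n$. Hence $\lambda_1\ge1+c\eps$.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{th:minimax}.}

Put $\delta=\omega^{-1}(\eps)$.

\smallskip\noindent
(a) We use a trace argument of the kind introduced by Landau~\cite{Lan67}. For $x_0\in\Omega$ and a unit
vector $b$, take $G=I$ and
\[
K(x)=\tfrac13\bigl[\bigl(2+\min\{1,\omega(|x-x_0|)\}\bigr)I-bb^T\bigr].
\]
This pair lies in $\cC(\omega,1)$, the tensor $K$ is positive definite, and $\lambda_-=1/3$. By assumption
$\lambda_1\le1/3+\eps/48$. So there is $u\in V_n$, extended by zero, with $\|\nabla u\|=1$ and
\[
\int_\Omega\min\{1,\omega(|x-x_0|)\}\,|\nabla u|^2+\|(I-bb^T)\nabla u\|^2\le\eps/16 .
\]
Let $\chi_{x_0}$ be the indicator function of $B(x_0,\delta)$. Let $\Psi_b$ be the Fourier multiplier given by the
indicator function of the double cone $\{\eta\in\R^d;\ |(I-bb^T)\eta|<\eps^{1/2}|\eta|\}$. The last inequality
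and Plancherel's theorem give
\[
\|(1-\chi_{x_0})\nabla u\|\le1/4,\qquad\|(1-\Psi_b)\nabla u\|\le1/4 .
\]
Hence $\|\Psi_b\chi_{x_0}\nabla u\|\ge1/2$. If $v_1,\dots,v_n$ is a basis of $V_n$ with orthonormal gradients,
the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:trace}
\sum_{k=1}^n\|\Psi_b\chi_{x_0}\nabla v_k\|^2\ge1/4 .
\end{equation}
Choose at least $c\delta^{-d}$ points $x_0\in\Omega$ whose balls are disjoint, and at least $c\eps^{-(d-1)/2}$
directions $b$ whose cones are disjoint. Sum \eqref{eq:trace} over all these pairs. By the disjointness, each
$v_k$ contributes at most one. Thus $n\ge cN(\eps)$.

\smallskip\noindent
(b) Choose a set $X\subset\Omega$ of at most $C\delta^{-d}$ points that is $\delta$-dense in $\overline\Omega$, and fix
$x_*\in X$. On the unit sphere $\mathbb S$, choose an $\eps^{1/2}$-dense set $Y_1$ with at most
$C\eps^{-(d-1)/2}$ points and an $\eps$-dense set $Y_2$ with at most $C\eps^{-(d-1)}$ points. Since
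$\delta\le\eps$, the set
\[
\mathcal N=(X\times Y_1)\cup(\{x_*\}\times Y_2)
\]
has at most $CN(\eps)$ elements.

For $(K,G)\in\cC(\omega,\Gamma)$ put $\kappa(x,b)=(K(x)b\cdot b)/(G(x)b\cdot b)$. We claim that
$\kappa(\mathcal N)$ is $C\eps$-dense in $[\lambda_-,\lambda_+]$. The set
$\Sigma=(\overline\Omega\times Y_1)\cup(\{x_*\}\times\mathbb S)$ is connected, so $\kappa(\Sigma)$ is an interval.
The function $\kappa$ is Lipschitz in $b$ and has modulus $C\omega$ in $x$, so $\kappa(\mathcal N)$ is
$C\eps$-dense in $\kappa(\Sigma)$. If $\kappa(x,b_0)=\lambda_\pm$, then $(K(x)-\lambda_\pm G(x))b_0=0$, and
therefore $|\kappa(x,b)-\lambda_\pm|\le C|b-b_0|^2$. Hence $\kappa(\Sigma)$ comes within $C\eps$ of both
endpoints, which proves the claim.

For each $(x_0,b)\in\mathcal N$, choose a nonzero $\chi\in C_c^\infty(\Omega\cap B(x_0,\delta))$ and put
\[
w(x)=\chi(x)\sin(\xi\,b\cdot x),\qquad u=b\cdot\nabla w .
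\]
Let $M_0$ be any constant symmetric matrix with $M_0b\cdot b=0$. For large $\xi$ we have
$\|\nabla\cdot(M_0\nabla w)\|\le C_\chi|M_0|\xi$ and $\|\nabla u\|\ge c_\chi\xi^2$. We can therefore fix $\xi$,
independently of $M_0$, so large that for all $v\in H_0^1(\Omega)$
\[
\Bigl|\int_\Omega M_0\nabla u\cdot\nabla v\Bigr|
=\Bigl|\int_\Omega\nabla\cdot(M_0\nabla w)\;b\cdot\nabla v\Bigr|\le\eps\,|M_0|\,\|\nabla u\|\,\|\nabla v\| .
\]
The required subspace is the span of these functions $u$. It does not depend on $K$ and $G$.

Given $(K,G)$, put $\kappa_0=\kappa(x_0,b)$ and $M_0=K(x_0)-\kappa_0G(x_0)$. On the support of $u$ we have
$|K-\kappa_0G-M_0|\le\Gamma^3\eps$. Consequently $\|(\cZ-\kappa_0)u\|_\cB\le C\eps\|u\|_\cB$. If $u\in V_n$, the same
bound holds for the compression of $\cZ$ to $V_n$, which thus has an eigenvalue within $C\eps$ of $\kappa_0$.
With the claim, this proves (b).

The last assertion follows from (a) and (b), since $N(\eps)=\eps^{-d/\alpha-(d-1)/2}$ for $\omega(r)=r^\alpha$.
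\hfill$\Box$

\section{Abstract setting.}\label{sec:abstract}

This section does not depend on section~\ref{sec:tensor}. Let $V$ be a real Hilbert space, and let
$\cA,\cB:V\to V^\#$ be bounded and self-adjoint. Only $\cB$ is assumed to be coercive. Let $\cZ=\cB^{-1}\cA$, and
let $[\lambda_-,\lambda_+]$ be any interval containing its spectrum. For a finite dimensional subspace $V_n$
with $\cB$-orthogonal projection $\Pi$, the matrix $\mathbf B_n^{-1}\mathbf A_n$ represents the self-adjoint
operator $\cZ_n=\Pi\cZ|_{V_n}$. For $s>0$ put
\[
\cY=\cZ-\lambda_-\ge0,\qquad\tn v_s^2=\|v\|_\cB^2+s^{-1}(\cY v,v)_\cB .
\]

The next theorem is a variant of the classical residual bounds for clusters of eigenvalues~\cite{Par98}.
It differs from them in two respects. The residual is tested in the stronger norm $\tn\cdot_s$, and the
approximation error is multiplied by $s^{1/2}$, which is small near the lower endpoint.

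\begin{theorem}[Quantitative spectral approximation]\label{th:abstract}
Let $\lambda\in[\lambda_-,\lambda_+]$, and let $s>0$ satisfy $s\ge\lambda-\lambda_-$. Let $W\subset V$ be a subspace
of finite dimension $j$. Suppose that, for some $\varrho>0$ and $0\le\theta\le1/2$,
\[
|((\cZ-\lambda)u,v)_\cB|\le\varrho\,\|u\|_\cB\,\tn v_s,\qquad\|u-\Pi u\|_\cB\le\theta\,\|u\|_\cB
\]
for all $u\in W$ and $v\in V$. Put
\[
\sigma=\varrho+\theta\sqrt{s\,(\lambda_+-\lambda_-)},\qquad\Delta=3\sigma\,(1+\sigma/s).
\]
Then $\mathbf B_n^{-1}\mathbf A_n$ has at least $j$ eigenvalues, counted with multiplicity, in
$[\lambda-\Delta,\lambda+\Delta]$.
\end{theorem}

\begin{proof}
Suppose that there are fewer. Then some $u\in W$ with $\|u\|_\cB=1$ is $\cB$-orthogonal to all eigenvectors of
$\cZ_n$ with eigenvalues in this interval, and so is $\Pi u$. Hence there is $v\in V_n$ with
\[
(\cZ_n-\lambda)v=\Pi u,\qquad\|v\|_\cB\le1/\Delta .
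\]
Testing this equation with $v$ gives
\[
(\cY v,v)_\cB=(\Pi u,v)_\cB+(\lambda-\lambda_-)\|v\|_\cB^2\le\frac1\Delta+\frac s{\Delta^2}.
\]
Since $\Delta\ge3\sigma$ and $\Delta\ge3\sigma^2/s$, it follows that
\begin{equation}\label{eq:vbound}
\sigma^2\tn v_s^2\le\frac{2\sigma^2}{\Delta^2}+\frac{\sigma^2}{s\Delta}\le\frac29+\frac13=\frac59 .
\end{equation}
Let $w=u-\Pi u$. As $(w,v)_\cB=0$, we have
\[
\tfrac34\le\|\Pi u\|_\cB^2=((\cZ-\lambda)v,\Pi u)_\cB=((\cZ-\lambda)u,v)_\cB-(\cY w,v)_\cB .
\]
The Cauchy--Schwarz inequality for the semidefinite form of $\cY$ gives
\[
|(\cY w,v)_\cB|\le(\cY w,w)_\cB^{1/2}(\cY v,v)_\cB^{1/2}\le\theta\sqrt{s\,(\lambda_+-\lambda_-)}\;\tn v_s .
\]
Thus $3/4\le\sigma\tn v_s$. This contradicts \eqref{eq:vbound}, because $9/16>5/9$.
\end{proof}

Theorem~\ref{th:abstract} contains Theorem~\ref{th:old1}. Indeed, for $\lambda\in\spec(\cZ)$ fix $s$, and let $W$ be
spanned by an approximate eigenvector with an arbitrarily small residual $\varrho$. If the spaces $V_n$
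become dense, then $\theta\to0$. Coercivity of $\cA$ is not needed for this qualitative conclusion.

\section{Conclusions and further work.}\label{sec:conclusions}

For the operators \eqref{eq:AB} with continuous symmetric tensors and positive definite $G$, the qualitative
approximation theorem of~\cite{GNS} holds with the explicit error bound $C\eps_p(h)$ under the sole condition
\eqref{eq:jackson}. Lagrange elements attain this order for every dimension $d\ge2$, degree and modulus.
The spectrum is still an interval, as in the scalar case, but the linear rate is lost. Over the class of
Lipschitz tensors, no $n$-dimensional space chosen independently of the coefficients achieves the error
$O(n^{-1/d})$.

Several questions remain. The lower bound in Theorem~\ref{th:sharp} occurs at an endpoint of the spectrum, and
we do not know whether the interior rate in Corollary~\ref{cor:rate}(b) is optimal. We do not claim that the
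eigenvalue count in Theorem~\ref{th:main} is sharp. Finally, the choice of the base point uses continuity on
all of $\overline\Omega$, so coefficients with jumps are not covered.

\appendix
\section{Approximate solutions of indefinite equations.}\label{app}

We prove Lemma~\ref{lem:wave}. The proof combines two standard techniques. One is the regularization of
coefficients on the scale of the wavelength, used for hyperbolic equations in~\cite{CDS79}; for related
regularizations in spectral asymptotics see~\cite{Mik22}. The other is the microlocal reduction to a first
order evolution equation. All constants below depend only on $d$, $p$ and $L$, and the notation is local to
this appendix.

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
For $R$ bounded by a constant, any fixed $\phi\in C_c^\infty(B(0,1))$ with $\|\partial_1\phi\|=1$ has the required
properties. We may therefore assume $R\ge R_0$, where $R_0\ge L$ is fixed in step~5.

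\smallskip\noindent
\emph{1. Regularization.} Extend $P$ to $\R^d$ by composing it with the nearest point projection onto
$\overline U$. Then convolve it with a smooth probability density supported in the unit ball. The bounds
$|P|\le L$, $P_{11}\le-1/L$ and $P_{dd}\ge1/L$ are preserved. On $U$ the matrix changes by at most $2L/R$, which
changes the integral in the lemma by at most $2LR^{-1}\|\nabla\phi\|\,\|\nabla v\|_{L^2(U)}$. We may thus assume
that $P$ is smooth on $\R^d$ and that
\begin{equation}\label{eq:slow}
|\partial^\beta P|\le C_\beta/R\qquad\mbox{for }|\beta|\ge1 .
\end{equation}

\smallskip\noindent
\emph{2. An elementary calculus.} Write $y=(z,s)$, with $z\in\R^{d-1}$ and $s=y_d$, and let $D_j=-i\partial_j$.
By a \emph{symbol} we mean a smooth function $a(z,\zeta)$ that vanishes for $|\zeta|\ge2$ and satisfies
\[
|\partial_\zeta^\beta a|\le C_\beta,\qquad|\nabla_z\partial_\zeta^\beta a|\le C_\beta/R\qquad\mbox{for all }\beta .
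\]
Let $k_a(z,\cdot)$ be the inverse Fourier transform of $a(z,\cdot)$, and put
\[
\Op(a)f(z)=\int k_a(z,z-z')f(z')\,dz' .
\]
With $g(q)=(1+|q|)^{-d-1}$ and $g_1(q)=|q|g(q)$, both integrable on $\R^{d-1}$, integration by parts gives
\[
|k_a(z,q)|\le Cg(q),\qquad|k_a(z,q)-k_a(z',q)|\le CR^{-1}|z-z'|\,g(q).
\]
For two symbols $a$ and $a'$, the kernel of $\Op(a)\Op(a')-\Op(aa')$ is
\[
\int k_a(z,z-z'')\bigl[k_{a'}(z'',z''-z')-k_{a'}(z,z''-z')\bigr]\,dz'' ,
\]
which is bounded by $CR^{-1}(g_1*g)(z-z')$. For real $a$, the kernel of $\Op(a)^*-\Op(a)$ is
$k_a(z',z-z')-k_a(z,z-z')$, which is bounded by $CR^{-1}g_1(z-z')$. Young's inequality now gives, in the
operator norm on $L^2(\R^{d-1})$,
\begin{equation}\label{eq:calculus}
\begin{gathered}
\Op(a)=O(1),\qquad\Op(a)\Op(a')=\Op(aa')+O(1/R),\\
\Op(a)^*=\Op(a)+O(1/R)\quad\mbox{for real }a .
\end{gathered}
\end{equation}

\smallskip\noindent
\emph{3. An evolution equation.} Let $e_1$ be the first coordinate vector of $\R^{d-1}$. There is
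$\kappa=\kappa(L)\in(0,1/2]$ such that $P(y)(\zeta,0)\cdot(\zeta,0)\le-1/(2L)$ whenever $|\zeta-e_1|\le\kappa$.
As $P_{dd}\ge1/L$, for these $\zeta$ the quadratic equation
\begin{equation}\label{eq:root}
P(y)(\zeta,\ell)\cdot(\zeta,\ell)=0
\end{equation}
has discriminant at least $2/L^2$. Its larger root $\ell(y,\zeta)$ is thus a real smooth function of
$(P(y),\zeta)$ with bounded derivatives.

Fix real functions $\psi,\tilde\psi\in C_c^\infty(B(e_1,\kappa))$ such that $\psi\not\equiv0$ and $\tilde\psi=1$ on
the support of $\psi$. By \eqref{eq:slow}, $\tilde\psi(\zeta)\ell(z,s,\zeta)$ is a real symbol, uniformly in $s$.
The operator $\Lambda(s)=\Op(\tilde\psi\ell)$ is smooth in $s$, and $\partial_s^j\Lambda=O(1/R)$ for $j\ge1$.
Fix $F_0\in L^2(\R^{d-1})$, independent of $P$ and $R$, with $\|D_1^2\psi(D_z)F_0\|=2$. Let $F$ solve the linear
ordinary differential equation
\[
F'(s)=i\Lambda(s)F(s),\qquad F(0)=F_0,
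\]
in $L^2(\R^{d-1})$. By \eqref{eq:calculus}, $|\frac d{ds}\|F\|^2|\le CR^{-1}\|F\|^2$. Gronwall's inequality and
differentiation of the equation give, for $|s|\le R$,
\begin{equation}\label{eq:F}
\|\partial_s^jF\|\le C_j\quad(j\ge0),\qquad D_sF=\Lambda F,\qquad D_s^2F=\Lambda^2F+O(1/R).
\end{equation}

\smallskip\noindent
\emph{4. The residual.} Put $f(\cdot,s)=\psi(D_z)F(s)$. This function is smooth, and each of its derivatives is
bounded in $L^2(\R^{d-1})$, uniformly for $|s|\le R$. Let $\beta=(\beta',\beta_d)$ with $|\beta|=2$. By
\eqref{eq:calculus} and \eqref{eq:F},
\[
D^\beta f=\Op(\zeta^{\beta'}\ell^{\beta_d}\psi)F+O(1/R)\qquad\mbox{in }L^2(\R^{d-1}).
\]
Multiplying $\Op(a)$ from the left by a function of $z$ multiplies $a$ by that function. Hence
\eqref{eq:root} gives
\[
\sum_{j,k}P_{jk}D_jD_kf=\Op\bigl(\psi\,P(\zeta,\ell)\cdot(\zeta,\ell)\bigr)F+O(1/R)=O(1/R).
\]
Fix a real $\chi\in C_c^\infty(B(0,1))$ that equals one on $B(0,1/2)$, and put $w(y)=\chi(y/R)f(y)$. Every
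derivative falling on $\chi(y/R)$ or on $P$ contributes a factor $1/R$. Integrating over $|s|\le R$, we obtain
\begin{equation}\label{eq:wupper}
\|w\|_{H^{p+2}(\R^d)}\le CR^{1/2},\qquad\|\nabla\cdot(P\nabla w)\|_{L^2(\R^d)}\le CR^{-1/2}.
\end{equation}

\smallskip\noindent
\emph{5. The wave survives the cutoffs.} Fix $\chi_0\in C_c^\infty(\{|z|<1/4\})$ with $0\le\chi_0\le1$ and
$\chi_0(0)=1$. Put
\[
X=\chi_0(z/R)\,D_1^2\psi(D_z)=\Op\bigl(\chi_0(z/R)\,\zeta_1^2\,\psi(\zeta)\bigr).
\]
By dominated convergence, we can choose $R_0\ge L$ such that $\|XF_0\|^2\ge2$ for $R\ge R_0$. By
\eqref{eq:calculus}, $X\Lambda-\Lambda X=O(1/R)$, so $(XF)'=i\Lambda XF+O(1/R)$ for $|s|\le R$. Using
$\Lambda^*=\Lambda+O(1/R)$ once more, we get $|\frac d{ds}\|XF\|^2|\le C/R$. Hence $\|XF(s)\|\ge1$ for
$|s|\le c_*R$, with a constant $c_*\in(0,1/4]$. Since $w=f$ where $|z|,|s|\le R/4$,
\begin{equation}\label{eq:wlower}
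\|\partial_1^2w\|_{L^2(\R^d)}^2\ge\int_{|s|\le c_*R}\|XF(s)\|^2\,ds\ge2c_*R .
\end{equation}

\smallskip\noindent
\emph{6. Passage to the energy norm.} As $P$ is real, the real and imaginary parts of $w$ both satisfy
\eqref{eq:wupper}. One of them satisfies \eqref{eq:wlower} with $c_*R$ in place of $2c_*R$. Normalizing this part,
we obtain a real function $w\in C_c^\infty(U)$ with
\[
\|\partial_1^2w\|=1,\qquad\|w\|_{H^{p+2}}\le C,\qquad\|\nabla\cdot(P\nabla w)\|\le C/R .
\]
Put $\phi=\partial_1w$. For smooth $v$, two integrations by parts give
\[
\int_UP\nabla\phi\cdot\nabla v=\int_U\nabla\cdot(P\nabla w)\,\partial_1v-\int_U(\partial_1P)\nabla w\cdot\nabla v .
\]
Both terms are bounded by $CR^{-1}\|\nabla v\|_{L^2(U)}$, the second one by \eqref{eq:slow}. The estimate extends
to all $v\in H^1(U)$ by density.
\end{proof}

\end{document}
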